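# Two Analog Neurons Are Universal, but in Real Time Every Analog Neuron Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the power of a recurrent network depends on its number of real-valued neurons when threshold neurons are free. Šíma showed that one analog neuron is not Turing complete and that three are, leaving the case of two open. We show that two suffice, with quadratic overhead. The proof defines a small programming language whose only unbounded memory is an append-only log, and compiles it into a network. If the network must read its input with bounded delay, the hierarchy is instead strict at every level: maintaining $k$ stacks takes exactly $k+1$ analog neurons. This follows from a lower bound for every recurrent model with a piecewise affine transition. A state in $\mathbb R^d$ can maintain $d$ stacks in real time but not $d+1$, even with real weights, exact arithmetic, and an arbitrarily large ReLU network as the transition.

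## 1 Introduction

A single real number can hold any amount of information. It is therefore unclear whether the number of real-valued units limits what a recurrent network can compute, once precision is unrestricted. Šíma's *analog neuron hierarchy* [Ším20, Ším22] isolates this question. An $\alpha$ANN is a recurrent network with $\alpha$ saturated-linear units and any finite number of threshold units. For rational weights, the corresponding classes of languages were known to satisfy
$$0\text{ANN}\subsetneq 1\text{ANN}\subsetneq 2\text{ANN}\subseteq 3\text{ANN}=4\text{ANN}=\cdots,$$
with finite automata at the bottom and Turing machines at level three. The inclusion between levels two and three was left undecided. In this paper, we settle it under both input protocols in use: the *offline* protocol, where the network may compute for as long as it likes between letters, and the *online* protocol, where the delay is bounded. The two answers are opposite, and in each case we determine the whole hierarchy.

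### 1.1 Main Results

Our approach resembles the method of Chatterjee and Sudijono [CS24]. They design a simple programming language whose statements compile into neural layers, so that loops become repetitions of one block. They then count descriptions to control a minimal interpolator.

With two analog neurons, the difficulty is that the same $2\times2$ weight matrix acts at every step. The threshold units can only add constants or silence a neuron. We need a language whose statements all fit one matrix, and *log programs* have this property. Every statement appends a symbol to a log, and then either moves a pointer one cell back or returns it to the end. For example, the following program appends a reversed copy of the last record, where records are enclosed by `#`.

```
append #; back
while scanned != #:
    append scanned; back
append #; jump
```

Compiling this language gives our first result.

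**Theorem 1.1** (Thm. 3.3, simplified). *Every Turing machine is simulated by a 2ANN with rational weights, with $t$ steps taking time $O(t^2)$. Hence the offline hierarchy collapses exactly at level two.*

Next, let $L_k$ be the task of maintaining $k$ binary stacks under a stream of push and pop commands, reporting the bit uncovered by each pop.

**Theorem 1.2** (Thm. 5.1, simplified). *A recurrent model with a finite control, a state in $\mathbb R^d$ and a piecewise affine transition can solve $L_d$ in real time. No such model can solve $L_{d+1}$.*

An $\alpha$ANN loses exactly one further dimension because its matrix is fixed.

**Theorem 1.3** (Thm. 7.1, simplified). *For every $k\ge1$, the task $L_k$ is solved online by a rational $(k+1)$ANN, and by no $k$ANN, even with real weights. Hence the online hierarchy is strict at every level.*

To prove Theorem 1.2, we run $d+1$ experiments from one state. By Helly's theorem, the minimum-norm state that interpolates a suitable $d$ of the outcomes also predicts the remaining one. We then arrange the experiments so that describing any $d$ outcomes reveals almost nothing about the last.

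### 1.2 Related Work

**The Analog Neuron Hierarchy.** One analog neuron can accept non-context-free languages online [Ším19, Ším22]. It cannot accept $\{0^n1^n\}$ even offline [Ším20], nor any non-regular deterministic context-free language online [Ším22]. In [Ším20], two analog neurons simulate a pushdown automaton, and three simulate a Turing machine with linear overhead. Thus the case $k=1$ of Theorem 1.3, and its upper bound for $k=2$, are essentially due to Šíma. Our upper bound extends his use of separate neurons for pushing and popping.

**Small Universal Networks.** We use the Cantor encoding of Siegelmann and Sontag [SS95]. Piecewise affine maps of the plane are universal [KCG94], but there the linear part is chosen freely on each piece, which a 2ANN cannot do. Iterated ReLU networks of width four are also universal [BCW26]. Recurrent networks with multilayer transitions simulate multi-stack machines by storing each stack in a coordinate [MJL+26]. Theorem 1.2 shows that one coordinate per stack is necessary.

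**Real-Time Lower Bounds.** Moore [Moo98] studies real-time analog recognizers and obtains lower bounds from VC dimension. Counting of this kind does not suffice for $L_k$. Continuations of length $n$ distinguish only $2^{O(n)}$ prefixes, and one dimension already supports that many cells.

Theorem 1.2 is an analog counterpart of Aanderaa's theorem that more tapes help in real time [Aan74]. From that work we borrow the idea of driving the stacks at very different rates. Lemma 4.3 is an entropy version of the overlap argument [CA69, Aan74, PSS81]; see also [PD06]. Those proofs rely on memory being divided into cells that are accessed one at a time. An affine map changes all digits at once, so we use convexity in place of this locality. Lemma 4.4 is a standard fact from linear programming and sample compression [SW92, LW86].

## 2 Defining the Networks and the Language

### 2.1 Networks

We follow [Ším22]. An $\alpha$ANN has finitely many units, a fixed initial state, and synchronous updates. The excitation $\xi$ of a unit is an affine function of the current values of all units. The $\alpha$ *analog* units take the next value $\sigma(\xi)=\min(1,\max(0,\xi))$, and the others take $\mathbf 1\{\xi\ge0\}$. The network is *rational* if its weights and initial state are.

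There is one input unit per letter, and there are two distinguished threshold units, `nxt` and `out`. One step after `nxt` fires, the input units show the next letter in one-hot form. At that same step, `out` gives the *verdict* on the word read before this letter. At all other times the input units are zero.

The network accepts $L$ *offline* if it keeps requesting letters and its verdicts are the indicators of membership in $L$. It accepts $L$ *online* if, in addition, consecutive requests are at most a constant $\Delta$ steps apart.

### 2.2 Log programs

A *log program* has finitely many states, a register holding one input letter, and an alphabet $\{0,\dots,g-1\}$. Its log is a finite word preceded by infinitely many zeros. A pointer scans one cell, initially the last. The state, the register and the scanned symbol determine a statement with the following parts.

1. *Append.* One symbol is added at the end of the log.
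2. *Move.* The pointer moves one cell toward the past (`back`), or onto the cell just appended (`jump`).
3. *Go to.* A new state is selected.
4. *Ask (optional).* The program announces a verdict and requests a letter, which is in the register three steps later.

The program cannot erase a cell, and its pointer cannot wait.

An *on-line Turing machine* is a multitape machine with some request states. In such a state it announces a verdict, and its transition may depend on the next input letter. The *width* of a configuration is the length of the smallest interval of positions containing the initial tape contents and all cells visited so far.

**Lemma 2.1.** *Every on-line Turing machine is simulated by a log program with the same requests and verdicts. A step from a configuration of width $W$ takes at most $3(W+3)$ statements.*

*Proof.* Write the tapes as a record $\#C_1\cdots C_W\#$. The column $C_j$ lists the symbols of all tapes at one position and marks the heads that are there. We maintain the invariant that the log ends with this record or its reversal, with the pointer on the final $\#$. The program state stores the orientation and the state of the machine.

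The program in Section 1.1 performs a *pass*. It takes $W+2$ statements and restores the invariant with the opposite orientation. During a pass, the program may alter each column using finitely many bits remembered from earlier columns. On reading the closing $\#$, it may also spend one extra statement to append a new column.

One machine step takes three passes. The first issues the request, if there is one, and collects the symbols under the heads. It lasts at least three statements, so the transition is known when it ends. The second and third passes traverse the tapes in opposite directions. The second writes the new symbols. Each of the two shifts the marks of those heads that must move in its direction of travel, adding a blank column if a mark leaves the record. ∎

## 3 Encoding Log Programs by Two Analog Neurons

### 3.1 The finite control

Let $u_t$ be the letter shown at time $t$, or a blank if none is shown.

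**Lemma 3.1.** *Fix a rational $\alpha\times\alpha$ matrix $A$, a rational linear form $\varphi$, and rationals $\theta_1<\dots<\theta_J$. Put $j(y)=\#\{j:\varphi(y)\ge\theta_j\}$. Consider a system*
$$y_{t+1}=\sigma\big(Ay_t+\mathbf b(q_t)\big),\qquad q_{t+1}=f\big(q_t,u_t,j(y_t)\big),$$
*where $q_t$ ranges over a finite set, and the vectors $\mathbf b(q)$ and $y_0\in[0,1]^\alpha$ are rational. Some values of $q$ are request states carrying a verdict, and a request at time $t$ is answered by $u_{t+2}$. Then a rational $\alpha$ANN realizes this system step for step.*

*Proof.* Let $\theta_0$ be a rational lower bound for $\varphi$ on $[0,1]^\alpha$. Use a start unit that is on only at time $0$, and units $N_{q,u,j}$ for $0\le j\le J$, all initially off. We arrange that $N_{q,u,j}$ is on at time $t+1$ exactly when $q_t=q$, $u_t=u$ and $j(y_t)\ge j$.

Suppose this holds up to time $t$, and set $N_{q,u,J+1}=0$. Then $\mathbf 1\{q_t=q\}$ is the sum of $N_{q',u,j}-N_{q',u,j+1}$ over all triples with $f(q',u,j)=q$, plus the start unit if $q=q_0$. So every function of $q_t$, including $\mathbf b(q_t)$, is a linear form in the threshold units. Also $\mathbf 1\{u_t=u\}$ is affine in the input units. Give $N_{q,u,j}$ the excitation
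$$\varphi(y_t)-\theta_j+K\big(\mathbf 1\{q_t=q\}+\mathbf 1\{u_t=u\}-2\big),$$
where the integer $K$ exceeds every $|\varphi-\theta_j|$ on the cube. This continues the induction.

Finally, `nxt` fires one step after a request state. The verdict passes through one auxiliary unit and reaches `out` one step after that. ∎

### 3.2 The log

**Proposition 3.2.** *Every log program is realized by a rational 2ANN, at one network step per statement.*

*Proof.* Let $\beta=2g$. If $s_1,s_2,\dots$ are the symbols read backward from a cell, starting with that cell, call $\sum_i2s_i\beta^{-i}\in[0,1)$ its *code*. Let $z$ be the code of the last cell and $p$ the code of the scanned cell. A statement that scans $s$ and appends $e$ acts by
$$z'=\frac{z+2e}{\beta},\qquad p'=\begin{cases}\beta p-2s&\text{for back},\\ z'&\text{for jump}.\end{cases}$$
Let $o=1$ if the previous move was `back`, and $o=0$ otherwise. The analog units store
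$$y_1=\frac{p-z+o}{2},\qquad y_2=z .$$
Both lie in $[0,1]$. These coordinates are chosen so that a `jump`, which copies $z$ into $p$, amounts to setting $y_1$ to zero. Take
$$A=\begin{pmatrix}\beta&(\beta-\beta^{-1})/2\\0&\beta^{-1}\end{pmatrix}.$$
The second unit receives the bias $2e/\beta$, which produces $z'$. For `back`, substituting $p=2y_1+y_2-o$ gives
$$\frac{p'-z'+1}{2}=(Ay)_1+\frac{1-\beta o-2s-2e/\beta}{2},$$
and we use the last term as the bias of the first unit. For `jump` we use the bias $-2\beta$, which makes the excitation negative.

The control $q_t$ stores the program state, the register, $o$ and $s$. These determine both biases. It remains to supply the next scanned symbol. After a `jump` it is $e$. After `back` it is the second digit of $p$, which is determined by $\lfloor\beta^2p\rfloor=2\beta s_1+2s_2$. The control obtains this number by comparing $\varphi(y)=2y_1+y_2=p+o$ with the multiples of $\beta^{-2}$ in $[0,2]$. Now apply Lemma 3.1. ∎

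### 3.3 Universality

**Theorem 3.3.** *For every on-line Turing machine there is a rational 2ANN that makes the same requests and gives the same verdicts on every input. A machine step at width $W$ takes at most $3(W+3)$ network steps. Consequently, for every $\alpha\ge2$, rational $\alpha$ANNs accept offline exactly the decidable languages, and in polynomial time exactly $\mathsf P$.*

*Proof.* The simulation combines Lemma 2.1 and Proposition 3.2. An ordinary decider becomes an on-line machine by storing its input and deciding each prefix in turn, which preserves polynomial time. Conversely, the state of a rational network at time $t$ has $O(t)$ bits and is computable in time polynomial in $t$. ∎

The simulation also preserves non-termination. So if words carry an end marker and the network may run forever instead of rejecting, two analog neurons accept every recursively enumerable language.

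The learning guarantee of [CS24] carries over. Let the description length of a rational 2ANN be the number of bits in a listing of its weights and initial state. Fix a universal on-line machine for the given alphabet.

**Corollary 3.4.** *Suppose $L$ is decided by a program of $s\ge1$ bits. Draw $m$ words i.i.d. from any distribution and label them by $L$. With probability at least $1-\delta$, every minimum description length 2ANN interpolating the data has test error $O\big((s+\ln(1/\delta))/m\big)$. Failure to answer counts as an error.*

*Proof.* Compile the universal machine, with the program in its initial record. Only the initial value of $y_2$ depends on the program, and it has $O(s)$ bits. So every minimal interpolator lies in a fixed set of $2^{O(s)}$ networks. A network with error above $\varepsilon$ interpolates with probability at most $e^{-\varepsilon m}$. A union bound finishes the proof. ∎

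## 4 The Description Length of a Computation

For the lower bounds we count descriptions of runs of a network, and we work in a more general model.

**Definition 4.1.** A *recognizer of dimension $d$* has states $(q,x)$, with $q$ in a finite set and $x\in\mathbb R^d$, and a fixed initial state. For each $q$ and each letter, $\mathbb R^d$ is partitioned into finitely many convex pieces. A triple consisting of $q$, a letter and one of these pieces is a *branch*. Each branch specifies the next $q$, a real affine map to apply to $x$, and a verdict. The recognizer accepts $L$ if its verdict after each nonempty word indicates membership in $L$.

The *trace* of a word from a state is the sequence of branches used. It determines the initial $q$ and all the verdicts. If there are at most $2^B$ branches, a trace of length $n$ is described by $Bn$ bits. For a fixed $q$ and a fixed word, *the set of $x$ with a given trace is convex*, because it is an intersection of affine preimages of convex sets.

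Call a branch *singular* if its linear part is a singular matrix.

**Lemma 4.2.** *Suppose an $\alpha$ANN with real weights accepts $L$ online with delay $\Delta$. Let $A$ be the matrix of weights among its analog units. Then $L$ is accepted by a recognizer of dimension $\alpha$ such that:*

1. *all reachable $x$ lie in $[0,1]^\alpha$;*
2. *the branch is determined by $q$, the letter, and the signs at $x$ of a finite set $\Phi$ of affine functions;*
3. *every nonsingular branch has linear part $A^t$ for some $1\le t\le\Delta$.*

*Proof.* Observe the network at the times when `nxt` fires. Let $q$ list the binary units and $x$ the analog ones. Given a letter, run the network to the next such time, comparing each excitation with $0$ and $1$. One further comparison gives the next value of `out`. Given the outcomes of earlier comparisons, every excitation is affine in $x$. We obtain a finite decision tree with convex leaves. Leaves on which no request occurs within $\Delta$ steps are unreachable, and we assign them the zero map.

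On any other leaf, the linear part is a product of between $1$ and $\Delta$ matrices $DA$, where each $D$ is diagonal with entries in $\{0,1\}$. The product is nonsingular only if every $D$ is the identity. ∎

We write $H$ and $I$ for entropy and mutual information in bits. The next lemma finds a time scale at which neighboring parts of a run share little information.

**Lemma 4.3.** *Let $M\ge2$ and $n_0\ge1$ be integers, and let $\theta,H_0>0$. Let $N=n_0M^J$ for an integer $J\ge MH_0/\theta$. Suppose $Y_1,\dots,Y_N$ each have entropy at most $H_0$. Then for some $n\ge n_0$ there are $M$ consecutive blocks $T_1,\dots,T_M$, of $n$ variables each, such that*
$$I(T_{\le m};T_{>m})\le\theta n\qquad\text{for all }m.$$

*Proof.* Cut the sequence into blocks of length $n_0M^j$, and let $h_j$ be the sum of their entropies. Since $h_0\le NH_0$ and $h_J\ge0$, some $j<J$ has $h_j-h_{j+1}\le NH_0/J$. Put $n=n_0M^j$. The difference $h_j-h_{j+1}$ is a sum over $N/(Mn)$ groups of $M$ blocks. One of these groups therefore satisfies
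$$\sum_{m}H(T_m)-H(T_1,\dots,T_M)\le MnH_0/J\le\theta n.$$
By subadditivity, the left side bounds every $I(T_{\le m};T_{>m})$. ∎

The dimension enters through a property of minimum-norm interpolation.

**Lemma 4.4.** *Let $d\ge1$, and let $C_1,\dots,C_{d+1}\subset\mathbb R^d$ be compact convex sets with a common point. Then for some $i$, the point of minimum Euclidean norm in $\bigcap_{h\ne i}C_h$ belongs to $C_i$.*

*Proof.* Let $x^*$ be the minimum-norm point of $\bigcap_hC_h$, and let $O=\{x:|x|<|x^*|\}$. The convex sets $O,C_1,\dots,C_{d+1}$ have empty intersection. By Helly's theorem, some $d+1$ of them already have empty intersection. These must include $O$, so they omit some $C_i$. Hence $x^*$ is also the unique minimum-norm point of $\bigcap_{h\ne i}C_h$. ∎

## 5 Real-Time Networks Need One Dimension per Stack

Consider $k$ stacks, each initially an infinite string of zeros. The letters are the commands $\mathrm{push}_i(0)$, $\mathrm{push}_i(1)$ and $\mathrm{pop}_i$, for $1\le i\le k$. A word belongs to $L_k$ if its last letter is some $\mathrm{pop}_i$ and this pop leaves a $1$ on top of stack $i$.

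**Theorem 5.1.** *For $d\ge1$, some recognizer of dimension $d$ accepts $L_d$. For $d\ge0$, no recognizer of dimension $d$ accepts $L_{d+1}$. If $d\ge1$ and the recognizer has at most $2^B$ branches, for an integer $B\ge1$, then it errs on a word of length at most $\exp\big((2B)^{C_d}\big)$, where $C_d$ depends only on $d$.*

*Proof.* For the first claim, store a stack $s_1s_2\cdots$ as $x=\sum_js_j4^{-j}$. Its top bit is $s_1=\sigma(6x-1/2)$. Pushing $e$ maps $x$ to $(x+e)/4$, and popping maps it to $4x-s_1$.

A recognizer of dimension $0$ is a finite automaton, and $L_1$ is not regular. So let $d\ge1$ and $k=d+1$, and suppose the recognizer is correct on all words used below. Set
$$D=k(2kB+4),\qquad G=D^k,\qquad R=2G^2,\qquad M=R^k .$$

**The main run.** A *round* pops stack $i$ exactly $R^i$ times, for $i=1,\dots,k$ in turn. It has at most $2M$ letters. Let $J=2BM^2$ and $N=M^J$. Push $NM+1$ independent fair bits on each stack, and then run $N$ rounds.

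Apply Lemma 4.3 to the traces of the rounds, with $H_0=2BM$ and $\theta=n_0=1$. We get $M$ consecutive blocks of $n$ rounds, with traces $T_1,\dots,T_M$, such that
$$I(T_{\le m};T_{>m})\le n\qquad\text{for all }m.\tag{1}$$
Let $(q,X)$ be the random state at the start of the first block. By *time $m$* we mean the end of the $m$th block.

**The experiments.** Put $a=nM$ and $a_i=a/D^{i-1}$. These are integers, and
$$1\le n\le a/G\le a_i/D.\tag{2}$$
For $c=(c_1,\dots,c_k)\in\{0,\dots,G-1\}^k$, define the times
$$m_i=\sum_{h\le i}c_hR^{k-h}.$$
Then $m_1\le\dots\le m_k\le 2GR^{k-1}\le M$, and this remains true if a coordinate of $c$ is raised to $G$.

Let $Q_i$ be the trace that would result from reading $\mathrm{pop}_i^{a_i}$ from the state at time $m_i$. Let $S_i$ be its sequence of verdicts. By correctness, $S_i$ consists of the next $a_i$ bits to be uncovered on stack $i$, so it is uniform on $\{0,1\}^{a_i}$. The main run pops stack $i$ exactly $a\ge a_i$ times in any $R^{k-i}$ blocks. It therefore also reports all of $S_i$ by time $m_i+R^{k-i}$. Write
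$$Z=T_{\le m_k},\qquad V_i=\big(Z,(Q_h)_{h\ne i}\big).$$

**Some $S_i$ is predictable.** Fix $c$. The pair $E_i=(T_{\le m_i},Q_i)$ is the trace from $(q,X)$ of a fixed word $w_i$. For each value $e$ of $E_i$, let $C_i(e)$ be the convex hull of the finitely many values that $X$ takes when $E_i=e$. By convexity, every point of $C_i(e)$ produces the trace $e$ on $w_i$, when started with the control state recorded in $e$.

The variable $V_i$ determines $q$ and every $E_h$ with $h\ne i$. From $V_i$, compute the minimum-norm point $\widehat X_i$ of $\bigcap_{h\ne i}C_h(E_h)$. Run the recognizer on $w_i$ from $(q,\widehat X_i)$, and use the last $a_i$ verdicts as a guess for $S_i$. Let $p_i(c)$ be the probability that this guess is right.

The $d+1$ sets $C_h(E_h)$ all contain $X$. By Lemma 4.4, in every outcome some $\widehat X_i$ lies in $C_i(E_i)$, and that guess is right. Thus
$$\sum_{i=1}^kp_i(c)\ge1\qquad\text{for every }c.\tag{3}$$

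**No $S_i$ is predictable.** Fix $i$. We bound the information about $S_i$ in the three parts of $V_i$.

First consider $Z$. Between times $m_i$ and $m_k$, stack $i$ is popped at most $nR^i\cdot2GR^{k-i-1}=a/G$ times. The remaining bits of $S_i$ are a function of $T_{>m_k}$. By (1) and (2),
$$H(S_i\mid Z)\ge a_i-a/G-n\ge a_i-2a_i/D.\tag{4}$$

Next consider the earlier experiments $Q_{<i}$. Fix all coordinates of $c$ except $c_i=r$, and write $Z^{(r)}$ and $S_i^{(r)}$ to show the dependence on $r$. The variable $Q_{<i}$ does not depend on $r$. Raising $r$ by one raises $m_k$ by $R^{k-i}$, so $Z^{(r+1)}$ determines both $Z^{(r)}$ and $S_i^{(r)}$. Hence
$$I\big(S_i^{(r)};Q_{<i}\mid Z^{(r)}\big)\le H\big(Q_{<i}\mid Z^{(r)}\big)-H\big(Q_{<i}\mid Z^{(r+1)}\big).$$
Over $r=0,\dots,G-1$, the right side telescopes to at most $H(Q_{<i})\le kBa$. For uniformly random $c$, this and (2) give
$$\mathbb E_c\,I(S_i;Q_{<i}\mid Z)\le kBa/G\le kBa_i/D.\tag{5}$$

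Finally, the later experiments are short:
$$H(Q_{>i})\le B\sum_{h>i}a_h\le kBa_i/D.\tag{6}$$

Combining (4), (5) and (6),
$$\mathbb E_c\,H(S_i\mid V_i)\ge a_i-(2kB+2)a_i/D.$$
Fano's inequality gives $H(S_i\mid V_i)\le1+(1-p_i(c))a_i$. Since $1\le a_i/D$, we conclude that
$$\mathbb E_c\,p_i(c)\le(2kB+3)/D<1/k.$$
Summing over $i$ contradicts (3).

Every word on which we used correctness has length $O(kMN)$. For fixed $d$, both $M$ and $\log N$ are bounded by polynomials in $B$. This gives the stated length. ∎

## 6 Examples

**Example 6.1** (Counting). The languages $\{a^nb^nc^n\}$ and $\{ww\}$, and the set of primes written in binary, all belong to $\mathsf P$. By Theorem 3.3, each is accepted in polynomial time with two analog neurons. The construction never uses saturation at $1$, so these two neurons may be ReLUs.

**Example 6.2** (Deep ReLU transitions). Consider a recurrent model $x_t=F(x_{t-1},u_t)\in\mathbb R^d$ with verdict $\mathbf 1\{F'(x_t,u_t)\ge0\}$. Let $F$ and $F'$ be feedforward networks of any depth, with real weights and $P$ ReLU or threshold units in total. For a fixed letter, each activation pattern occupies a convex set on which $F$ is affine. So the model is a recognizer with $B=P+O_d(1)$.

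By Theorem 5.1, no such model solves $L_{d+1}$ at all lengths. Solving it up to length $n$ requires $P=(\log n)^{\Omega_d(1)}$. On the other hand, the formulas for $L_d$ at the start of that proof are continuous and piecewise linear. The current letter can select among them by the `if` construction of [CS24], since all values are bounded. Thus each additional state coordinate strictly enlarges the class of languages these models accept.

## 7 Extension to the Online Hierarchy

Lemma 4.2 and Theorem 5.1 show that accepting $L_k$ online takes at least $k$ analog neurons. We now find the exact number.

**Theorem 7.1.** *For every $k\ge1$, a rational $(k+1)$ANN accepts $L_k$ online with delay $6k$. No $k$ANN with real weights accepts $L_k$ online.*

Together with the known separation of levels zero and one, this makes the online hierarchy strict at every level. In particular, the cost per step in Theorem 3.3 cannot be made constant.

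The extra neuron is needed because a network can always be forced to discard a dimension. Call a word *safe* if it acts only on stack $1$ and no prefix has more pops than pushes. Call it *balanced* if, in addition, it has equally many of each. A balanced word leaves all stacks unchanged.

**Lemma 7.2.** *Suppose a recognizer with the three properties in Lemma 4.2 accepts $L_k$. Then there is an $N^*$ such that, from every reachable state, some balanced word of length at most $N^*$ uses a singular branch.*

*Proof.* Suppose not. Every safe word extends to a balanced word at most twice as long. So for every $N$ there is a reachable state from which all safe words of length at most $4N+1$ use only nonsingular branches.

From this state, push $N+1$ fair bits on stack $1$. Then run $N$ *idle rounds* $\mathrm{push}_1(0)\,\mathrm{pop}_1$. We will choose $N$ last, and no constant below depends on it.

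Consider any block of $n$ idle rounds, with trace $T$. Let $a=\lfloor\gamma n\rfloor$ for a small constant $\gamma\in(0,1)$. Let $S$ be the $a$ bits just below the top of stack $1$. They are the verdicts of $\mathrm{pop}_1^a$ read from the start of the block, and they are the same for every block of this length. We claim that for large $n$,
$$H(S\mid T)\le a/4+O(\log n).\tag{7}$$

*Nearby states have few traces.* For an integer $\ell$, consider the finitely many functions $\phi\circ F$, where $\phi\in\Phi$ and $F$ is a composition of fewer than $\ell$ nonsingular branch maps. Their signs, together with the control state, determine the trace of the next $\ell$ pops, provided it uses only nonsingular branches.

The linear part of each $F$ is $A^t$ for some $0\le t<\Delta\ell$. So the zero sets of the nonconstant functions $\phi\circ F$ form at most $|\Phi|\Delta\ell$ families of parallel hyperplanes. Choose $\rho>0$ smaller than the distance between any two distinct parallel ones. A convex set of diameter at most $\rho$ meets at most one hyperplane from each family. By Lemma A.1, it contains at most
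$$\kappa=(2|\Phi|\Delta\ell+1)^\alpha$$
sign patterns. Fix $\ell$ so that $\log_2\kappa\le\ell/4$, and then fix $\rho$.

*The trace locates the state.* Write $\mathbb R^\alpha=U\oplus E$, where $U$ is the $A$-invariant subspace belonging to the eigenvalues of modulus greater than $1$, and $E$ belongs to the others. There are constants $C$ and $\lambda>1$ with
$$\|(A|_U)^{-t}\|\le C\lambda^{-t},\qquad\|(A|_E)^t\|\le C(t+1)^\alpha .$$
Suppose two outcomes start the block at $x$ and $x'$ and have the same trace $T$. Their final states differ by $A^t(x-x')$ for some $t\ge n$, and both lie in the unit cube. So the $U$-component of $x-x'$ has norm $O(\lambda^{-n})$.

Divide the outcomes with a given $T$ into $n^{O(1)}$ classes, so that within a class the $E$-components of the starting points differ by at most $n^{-\alpha-1}$. For $x,x'$ in one class and $t\le\Delta a$,
$$|A^t(x-x')|=O\big((1+\|A\|)^{\Delta\gamma n}\lambda^{-n}+1/n\big).$$
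Choose $\gamma$ with $(1+\|A\|)^{\Delta\gamma}<\lambda$. Then this quantity is at most $\rho$ for large $n$.

Now read $\mathrm{pop}_1^a$. At every stage, the members of a class that have had the same trace so far occupy a set of diameter at most $\rho$. Its convex hull has the same diameter. So they split into at most $\kappa$ groups during the next $\ell$ pops. A class therefore contains at most $\kappa^{\lceil a/\ell\rceil}\le2^{(a+\ell)/4}$ values of $S$. This proves (7).

For adjacent blocks with traces $T_1$ and $T_2$, (7) gives
$$I(T_1;T_2)\ge H(S)-H(S\mid T_1)-H(S\mid T_2)\ge a/2-O(\log n)>\gamma n/4$$
whenever $n$ is at least some constant $n_0$. Take $N$ as in Lemma 4.3, with this $n_0$, with $M=2$ and $\theta=\gamma/4$, and with $H_0$ twice the logarithm of the number of branches. That lemma gives a contradiction. ∎

*Proof of Theorem 7.1.* **Lower bound.** Suppose a $k$ANN accepts $L_k$ online. Take its recognizer from Lemma 4.2, and take $N^*$ from Lemma 7.2. We define a new recognizer.

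For a control state $q$ and a letter $u$, partition $\mathbb R^k$ according to the traces of all words $uw$ with $w$ balanced and $|w|\le N^*$. This is a finite partition into convex sets. On each piece, choose a $w$ whose trace after $u$ uses a singular branch. Give the verdict of $u$, and move to the state reached after $uw$. If there is no such $w$, use the zero map. By Lemma 7.2, this last case never occurs at a state reachable by the original recognizer. Since $w$ leaves the stacks unchanged, the new recognizer accepts $L_k$.

Every new branch is singular, so its image lies in a hyperplane. Store the name of the last branch in the finite control, and store $x$ in affine coordinates on that hyperplane. For the initial state, use any hyperplane containing it. This is a recognizer of dimension $k-1$ for $L_k$, contradicting Theorem 5.1.

**Upper bound.** Arrange $k$ stages in a ring. Stage $1$ has two analog units, and every other stage has one. The value of a stage is the sum of its units. Each stage $j\ge2$ copies the value of stage $j-1$. The two units of stage $1$ receive the value of stage $k$ with weights $2$ and $1/2$ respectively. At each step the control silences one of these two with the bias $-3$, and chooses the bias of the other.

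Thus $k$ numbers circulate. Once per revolution, each is doubled or halved and then shifted, at the control's choice. The control counts time modulo $k$ and compares the value of stage $k$ with $1/4$, so Lemma 3.1 applies.

The control holds the top bit of each stack. The remaining bits $s_1s_2\cdots$ circulate as $x=\sum_js_j4^{-j}\le1/3$. Two revolutions perform any one of the following operations on each stack.

- *Idle:* $x\mapsto x/2\mapsto x$.
- *Push:* $x\mapsto x/2\mapsto(x+e)/4$, where $e$ is the old top bit. The pushed bit becomes the top.
- *Pop:* $x\mapsto2x\mapsto4x-s_1$. The bit $s_1=\mathbf 1\{x\ge1/4\}$ is read in the first revolution and becomes the top.

All values stay in $[0,1]$. The control issues a request, waits four idle revolutions for the letter to arrive, and executes it in two more. It then knows the verdict for its next request. The delay is $6k$. ∎

## 8 Discussion

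Given time between letters, a network gains no new languages from a third analog neuron, and saves at most a polynomial amount of time. When letters arrive at a steady rate, the number of real coordinates is a strict resource. Higher precision, real weights and a larger transition network cannot replace it.

**Limitations.** The simulations use exact arithmetic, and some form of unbounded precision is necessary for any fixed network to go beyond regular languages. We do not know the best overhead for two analog neurons. The worst-case cost of a simulated step is unbounded by Theorem 7.1, and at most linear in the width by Theorem 3.3. Corollary 3.4 is a statistical statement and gives no algorithm for finding the interpolator.

The proof of Theorem 5.1 uses convexity in an essential way. It does not cover smooth activations or the multiplicative gates of LSTMs and GRUs. Whether these models also need a state dimension growing with the number of stacks is a question we leave open.

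## References

[Aan74] S. O. Aanderaa. On $k$-tape versus $(k-1)$-tape real time computation. In *Complexity of Computation*, SIAM–AMS Proceedings 7, 1974.

[BCW26] O. Bournez, J. Cohen, and A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.

[CA69] S. A. Cook and S. O. Aanderaa. On the minimum computation time of functions. *Transactions of the AMS*, 142, 1969.

[CS24] S. Chatterjee and T. Sudijono. Neural networks generalize on low complexity data. arXiv:2409.12446, 2024.

[KCG94] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132, 1994.

[LW86] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[MJL+26] W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

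[Moo98] C. Moore. Dynamical recognizers: real-time language recognition by analog computers. *Theoretical Computer Science*, 201, 1998.

[PD06] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 35, 2006.

[PSS81] W. J. Paul, J. I. Seiferas, and J. Simon. An information-theoretic approach to time bounds for on-line computation. *Journal of Computer and System Sciences*, 23, 1981.

[Ším19] J. Šíma. Subrecursive neural networks. *Neural Networks*, 116, 2019.

[Ším20] J. Šíma. Analog neuron hierarchy. *Neural Networks*, 128, 2020.

[Ším22] J. Šíma. Stronger separation of analog neuron hierarchy by deterministic context-free languages. *Neurocomputing*, 493, 2022. arXiv:2102.01633.

[SS95] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50, 1995.

[SW92] M. Sharir and E. Welzl. A combinatorial bound for linear programming and related problems. In *STACS*, 1992.

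## Appendix A: Counting Sign Patterns

**Lemma A.1.** *Any $m$ affine functions on $\mathbb R^d$ realize at most $(2m+1)^d$ sign patterns in $\{-,0,+\}^m$.*

*Proof.* Let $f(m,d)$ be the maximum number of patterns, so that $f(0,d)=f(m,0)=1$. Each pattern of the first $m-1$ functions occupies a convex set. A constant last function splits none of these sets. A nonconstant one splits a set into at most three parts, and only if the set meets its zero hyperplane. At most $f(m-1,d-1)$ of the sets do so. By induction,
$$f(m,d)\le f(m-1,d)+2f(m-1,d-1)\le(2m-1)^{d-1}(2m+1)\le(2m+1)^d.\qquad∎$$
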